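# Distribution-Free Label Ranking under Mallows Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear sorting function ranks $k$ labels according to $k$ linear scores. We study how to learn such a function from rankings corrupted by Mallows noise. For an unbounded number of labels, efficient algorithms were known only under distributional assumptions such as Gaussian inputs. We give an algorithm, ACE, that works for every input distribution and needs no large margin. It returns a linear sorting function that predicts the entire noise-free ranking with probability $1-\varepsilon$. Its running time is polynomial in the dimension, the number of labels, the bit length of the inputs, $1/\varepsilon$, and the inverse of the concentration parameter of the noise. The result covers the Kendall, footrule, Spearman, Hamming and Cayley models, and the learner needs neither the model nor the exact parameter. It holds although the confusion matrix of the noise may be exponentially ill-conditioned, or singular.

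## 1 Introduction

**Context.** In label ranking, the prediction attached to an input $x\in\mathbb R^d$ is an ordering of the labels $1,\dots,k$. The basic model assigns a vector $w_i$ to each label and sorts the scores $\langle w_i,x\rangle$. Without noise, it is learned by linear programming [15]. The classical description of noisy rankings is the Mallows model [19], in which the probability of a ranking decays exponentially with its distance to the correct one.

With two labels, this is the problem of learning a halfspace under random classification noise. It can be solved in polynomial time for every distribution, with no margin assumption [1, 5]. We ask whether the same is true for any number of labels. To the best of our knowledge, this question has remained open.

*Example 1.* An annotator orders $k$ topics by relevance to a document. Two topics are often swapped when they are neighbours in the correct order, and seldom when many topics separate them. The noise rate for a given pair therefore depends on the document, through the unknown scores of all the other topics.

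The example explains why the two usual reductions fail. Treating each pair separately gives halfspaces with instance-dependent (Massart) noise. For general noise of this kind, recovering the target is hard under cryptographic assumptions [9]. Treating each ranking as a class gives class-conditional noise, but there are then $k!$ classes, and the confusion matrix cannot be inverted at polynomial cost (Remark 2).

**Contributions.** We answer the question positively (Theorem 1). The proof has two parts.

1. We show that noisy estimates of the *position* of each label suffice for learning. The algorithm compares only labels that are adjacent in its current prediction. The errors that other labels cause in these comparisons cancel in a suitably weighted sum.
2. We show that, under Mallows noise, positions can be estimated with bias $\delta$ by estimators of size $\mathrm{poly}(k,1/\theta)/\delta$, where $\theta$ is the concentration parameter.

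The first part also applies when only the top label is observed (Theorem 2).

**Related Work.** The closest work is that of Fotakis, Kalavasis, Kontonis and Tzamos [13], who learn linear sorting functions under Gaussian inputs. They allow any noise with bounded pairwise flip probabilities, and their sample bounds are much smaller than ours. By [9], noise that general cannot be expected to admit a distribution-free algorithm, even for two labels.

Updating a linear model with a noise-corrected average of examples goes back to [1, 2], and Cohen [5] combined such averages with the ellipsoid method. Louche and Ralaivola [18] build multiclass updates by applying the inverse confusion matrix to label-wise averages. We apply a regularized version of this correction to positions. Singular confusion matrices can make multiclass learning hard for statistical query algorithms [11].

Weighting an example by the inverse of its current margin is a device from the literature on Massart halfspaces, which starts with [8]; see [3, 4, 10]. Of these, [4] also uses cutting planes, and [10] considers bandit rewards that are consistent with a linear ranking.

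Trading bias for size when inverting a channel is familiar from population recovery [12]. The positive definiteness of the Kendall–Mallows kernel is due to Jiao and Vert [17]. Noise on permutations is inverted for mixture learning in [6].

**Organization of the paper.** Section 2 states the problem. Section 3 presents and analyses ACE. Section 4 treats top-label feedback. Two proofs about Mallows models are given in the appendices.

## 2 Setting and Problem

### 2.1 Noisy Rankings with Underlying Linear Scores

Let $k\ge2$ and $n=dk$. A ranking is a permutation $\pi$, where $\pi(i)$ is the position of label $i$ and position 1 is the best. Norms are Euclidean unless marked otherwise.

**Definition 1 (Linear sorting functions).** For $W=(w_1,\dots,w_k)\in\mathbb R^n$, the ranking $h_W(x)$ lists the labels by decreasing $\langle w_i,x\rangle$, with ties broken by index.

We write $z_{ij}(x)=(e_i-e_j)\otimes x$, so that $\langle W,z_{ij}(x)\rangle=\langle w_i-w_j,x\rangle$. Inputs follow an unknown distribution $\mathcal D$, and the correct ranking of $x$ is $\pi_x=h_{W^*}(x)$.

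**Assumption 1 (Finite precision).** We have $\|W^*\|\le1$. For a known $\gamma\in(0,1]$, almost every $x$ satisfies $\|x\|\le1$ and $|\langle W^*,z_{ij}(x)\rangle|\ge\gamma$ for all $i\ne j$.

*Remark 1.* Our bounds depend on $\gamma$ only through $\log(1/\gamma)$, so this is not a large-margin assumption. Suppose that the inputs are $b$-bit integer vectors and that $W^*$ is arbitrary. After appending a constant coordinate, small intercepts remove the ties without changing any ranking. The system $\langle W,z_{ij}(x)\rangle\ge1$, over all inputs $x$ and pairs with $\pi_x(i)<\pi_x(j)$, is then feasible. It therefore has a solution of polynomial bit size. After rescaling, Assumption 1 holds with $\log(1/\gamma)=\mathrm{poly}(b,d,k)$.

We consider five standard distances $\Delta(\pi,\sigma)$ [7].

| Name | Definition |
|---|---|
| Kendall | number of pairs ordered differently |
| Footrule | $\sum_i\lvert\pi(i)-\sigma(i)\rvert$ |
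| Spearman, written $\Delta_S$ | $\sum_i(\pi(i)-\sigma(i))^2$ |
| Hamming | number of $i$ with $\pi(i)\neq\sigma(i)$ |
| Cayley | $k$ minus the number of cycles of $\sigma\pi^{-1}$ |

Each is symmetric, depends only on $\sigma\pi^{-1}$, and lies in $[1,k^3]$ when $\pi\ne\sigma$. Moreover, $\Delta_S(\pi,\sigma)\ge2$ when $\pi\neq\sigma$.

**Assumption 2 (Mallows noise).** Given $x$, the observed ranking $\sigma$ has probability proportional to $e^{-\theta\Delta(\pi_x,\sigma)}$. Here $\Delta$ is one of the five distances and $\theta\ge\theta_0$. The learner knows $\theta_0\in(0,1]$, but neither $\Delta$ nor $\theta$.

The permutation $\tau=\sigma\pi_x^{-1}$ is thus independent of $x$, and it has the same law as $\tau^{-1}$.

**Definition 2 (Position matrix).** The position matrix is the symmetric stochastic $k\times k$ matrix with entries $C_{ab}=\mathbb P(\tau(a)=b)$. Equivalently, $\mathbb P(\sigma(i)=b\mid x)=C_{\pi_x(i),b}$.

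*Remark 2.* The full $k!\times k!$ confusion matrix is badly conditioned. Let $q=e^{-\theta}$ and $Z(q)=\sum_\tau q^{\Delta(\mathrm{id},\tau)}$. For the Kendall and Cayley distances, the signature is an eigenvector with eigenvalue $Z(-q)/Z(q)$.

- For Kendall, $Z(q)=\prod_{j=1}^k(1+q+\dots+q^{j-1})$, so this eigenvalue is at most $\big(\frac{1-q}{1+q}\big)^{\lfloor k/2\rfloor}$.
- For Cayley, $Z(q)=\prod_{j=1}^{k-1}(1+jq)$, so it is zero when $q=1/2$ and $k\ge3$.

### 2.2 Problem: Recovering the Rankings from Noisy Data

From independent pairs $(x,\sigma)$, we must find $W$ for which

$$\operatorname{err}(W)=\mathbb P_{x\sim\mathcal D}\big(h_W(x)\ne\pi_x\big)$$

is small. A single misplaced label counts as an error, so every other loss on rankings with values in $[0,1]$ is controlled as well. Running times count real arithmetic operations, including square roots and uniform random draws.

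## 3 ACE: Adjacent Comparison Ellipsoid Algorithm

### 3.1 A Brief Reminder on Shallow Cuts

The ellipsoid method makes progress even when a cut slightly misses the centre [14]. We use the following explicit version.

**Lemma 1.** Let $\beta=1/(2n)$ and let $e\in\mathbb R^n$ be a unit vector. The set $\{v:\|v\|\le1,\ \langle v,e\rangle\ge-\beta\}$ lies in an explicit ellipsoid whose volume is at most $e^{-1/(16n)}$ times that of the unit ball.

*Proof.* Write $v=te+v'$ with $v'\perp e$. On the given set, $\|v\|^2-1+\beta(t-1)(t+\beta)\le0$. Completing the square gives

$$(1+\beta)\Big(t-\frac{\beta(1-\beta)}{2(1+\beta)}\Big)^2+\|v'\|^2\le1+\frac54\beta^2 .$$

The squared volume ratio of this ellipsoid is $(1+\frac54\beta^2)^n/(1+\beta)$. Since $\beta\le1/4$, this is at most $e^{5\beta/8-7\beta/8}=e^{-1/(8n)}$. ∎

### 3.2 Main Result and High Level Justification

**Theorem 1.** Under Assumptions 1 and 2, there is an algorithm that, given $\varepsilon,\zeta\in(0,1)$, returns with probability at least $1-\zeta$ a vector $W$ with $\operatorname{err}(W)\le\varepsilon$. Its sample size and running time are polynomial in $d$, $k$, $\log(1/\gamma)$, $1/\theta_0$, $1/\varepsilon$ and $1/\zeta$.

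We describe the core procedure for examples $(x,o)$ with an arbitrary observation $o$. The procedure sees $o$ only through statistics whose means have the right sign.

**Definition 3 (Tests).** Let $B\ge1$ and $\delta\ge0$. Functions $T_{ij}(o)$, for $i\ne j$, are *$(B,\delta)$-tests* if $|T_{ij}|\le B$ and, for almost every $x$, the means $t_{ij}(x)=\mathbb E[T_{ij}\mid x]$ satisfy $|t_{ij}(x)|\le1$ and

$$t_{ij}(x)\ge-\delta\ \text{ if }\pi_x(i)<\pi_x(j),\qquad t_{ij}(x)\le\delta\ \text{ otherwise.}$$

Fix weights $\mu_1,\dots,\mu_{k-1}\in[0,1]$. Let $i_1,\dots,i_k$ be the labels in the order predicted by $h_W(x)$. Define

$$\psi_W(x,o)=\sum_{a=1}^{k-1}\mu_aT_{i_ai_{a+1}}(o),\qquad \Psi(W)=\mathbb E\,\psi_W(x,o).$$

ACE looks for $W$ with $\Psi(W)\ge-\varepsilon$. Its parameters are

$$R=\Big\lceil16n^2\ln\frac4\gamma\Big\rceil+1,\qquad \kappa=\frac{\varepsilon\zeta}{16k^3n^2R},\qquad m=\Big\lceil\frac{2^{11}Rk^2B^2}{\zeta\varepsilon^2\kappa^2}\Big\rceil. \tag{1}$$

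> **Algorithm 1: ACE**
>
> Maintain an ellipsoid $\mathcal E=\{c+Av:\|v\|\le1\}$, starting with $c=0$ and $A=2I$. Repeat at most $R$ times:
>
> 1. Draw $\xi$ uniformly from $[-s,s]^n$, where $s=1/(2n^{3/2})$. Set $W=c+A\xi$.
> 2. Call $x$ *clear* if $|\langle W,z_{ij}(x)\rangle|\ge\kappa\|A^\top z_{ij}(x)\|$ for all $i\ne j$.
> 3. On $m$ fresh examples, compute the average $\hat\Psi$ of $\psi_W$ and the average $\hat u$ of
> $$u(x,o)=\sum_{a=1}^{k-1}\mu_aT_{i_ai_{a+1}}(o)\,\frac{z_{i_ai_{a+1}}(x)}{\langle W,z_{i_ai_{a+1}}(x)\rangle},$$
> where $u(x,o)$ is set to $0$ if $x$ is not clear.
> 4. If $\hat\Psi\ge-3\varepsilon/4$, return $W$.
> 5. Otherwise apply Lemma 1 in the coordinates $v$, with $e=A^\top\hat u/\|A^\top\hat u\|$, and replace $\mathcal E$ by the resulting ellipsoid.
>
> If $\hat u=0$ in step 5, or if the rounds are exhausted, return the current $W$.

The update $u$ is designed around two inner products. Against a correct weight vector, each of its terms has nonnegative mean, up to the slack $\delta$. Against $W$, the denominators cancel and leave $\psi_W$. Hence a negative value of $\Psi(W)$ separates $W$ from the correct vectors. The perturbation in step 1 keeps the denominators large relative to the width of the ellipsoid, which allows $\mathbb Eu$ to be estimated however small $\gamma$ is.

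Sections 3.3 and 3.4 make this precise. Sections 3.5 and 3.6 then construct tests for which $-\Psi(W)$ is, up to a small bias, proportional to the mean Spearman distance to the correct ranking.

### 3.3 With High Probability, the Averaged Update Is a Valid Cut

Call a round *accurate* if

$$\mathbb P_x(x\text{ is not clear})\le\frac\varepsilon{8k},\qquad |\hat\Psi-\Psi(W)|\le\frac\varepsilon8,\qquad \|A^\top(\hat u-\mathbb Eu)\|\le\frac\varepsilon{16}. \tag{2}$$

**Proposition 1.** Given the previous rounds, a round is accurate with probability at least $1-\zeta/R$.

*Proof.* Fix $z\ne0$. Some coordinate of the unit vector $A^\top z/\|A^\top z\|$ has magnitude at least $n^{-1/2}$. Condition on the other coordinates of $\xi$. The variable $\langle W,z\rangle/\|A^\top z\|$ then has density at most $\sqrt n/(2s)=n^2$, so it lies in $(-\kappa,\kappa)$ with probability at most $2n^2\kappa$.

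Almost every $x$ is nonzero, by Assumption 1. A union bound over unordered pairs shows that the expected mass of inputs that are not clear is at most $k^2n^2\kappa$. By Markov's inequality, the first condition in (2) fails with probability at most $8k^3n^2\kappa/\varepsilon=\zeta/(2R)$.

Now fix $W$. We have $|\psi_W|\le kB$ and $\|A^\top u\|\le kB/\kappa$. The two averages therefore have mean squared errors at most $k^2B^2/(\kappa^2m)$. By Chebyshev's inequality, each remaining condition fails with probability at most $\zeta/(8R)$. ∎

Let $\mathcal W$ be the ball of radius $\gamma/2$ around $W^*$. Since $\|z_{ij}(x)\|\le\sqrt2$, every $V\in\mathcal W$ gives $\langle V,z_{ij}(x)\rangle$ the same sign as $W^*$ does, for almost every $x$.

**Proposition 2.** Suppose that the tests have slack $\delta\le\varepsilon\kappa/(24k)$. Consider an accurate round that does not return in step 4, and suppose that $\mathcal W\subseteq\mathcal E$. Then

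$$\langle V-W,\hat u\rangle\ge\varepsilon/4\qquad\text{for all }V\in\mathcal W.$$

*Proof.* Since $\|\xi\|\le1/(2n)$, we have $\|A^{-1}(V-W)\|\le2$. Let $x$ be clear and let $z=z_{i_ai_{a+1}}(x)$. Then $\langle W,z\rangle>0$, and

$$\Big|\frac{\langle V,z\rangle}{\langle W,z\rangle}\Big|\le1+\frac{2\|A^\top z\|}{\langle W,z\rangle}\le\frac3\kappa .$$

This ratio is positive exactly when $\pi_x(i_a)<\pi_x(i_{a+1})$. By Definition 3, its product with $t_{i_ai_{a+1}}(x)$ is at least $-3\delta/\kappa$. Therefore

$$\langle V,\mathbb Eu\rangle\ge-3k\delta/\kappa\ge-\varepsilon/8 .$$

On the other hand, $\langle W,u\rangle$ equals $\psi_W$ on clear inputs and $0$ elsewhere, and $|\mathbb E[\psi_W\mid x]|\le k$. Using (2) and $\hat\Psi<-3\varepsilon/4$, we obtain

$$\langle W,\mathbb Eu\rangle\le\Psi(W)+\varepsilon/8\le-\varepsilon/2 .$$

Thus $\langle V-W,\mathbb Eu\rangle\ge3\varepsilon/8$. Replacing $\mathbb Eu$ by $\hat u$ changes the left side by at most $2\cdot\varepsilon/16$. ∎

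### 3.4 Convergence and Stopping Criterion

**Proposition 3.** Suppose that Assumption 1 holds and that ACE is given $(B,\delta)$-tests with $\delta\le\varepsilon\kappa/(24k)$. With probability at least $1-\zeta$, it returns $W$ with $\Psi(W)\ge-\varepsilon$. It uses at most $Rm$ examples, and $\mathrm{poly}(n,R,m)$ operations and test evaluations.

*Proof.* By Proposition 1, all rounds are accurate with probability at least $1-\zeta$. Assume this event.

Initially $\mathcal W\subseteq\mathcal E$. If a round does not return in step 4, Proposition 2 gives $\hat u\ne0$ and, for every $V\in\mathcal W$,

$$\langle V-c,\hat u\rangle\ge\langle\xi,A^\top\hat u\rangle\ge-\frac{\|A^\top\hat u\|}{2n}.$$

So step 5 preserves $\mathcal W\subseteq\mathcal E$. The initial ratio of their volumes is $(4/\gamma)^n$. By Lemma 1, at most $16n^2\ln(4/\gamma)<R$ cuts can be made. Some round therefore returns in step 4, and then $\Psi(W)\ge-3\varepsilon/4-\varepsilon/8$. ∎

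The permitted slack does not depend on $B$. This is essential, because $B$ will grow like $1/\delta$.

### 3.5 Positions Can Be Estimated with Small Bias

Let $p=(1,2,\dots,k)^\top$. For any $g\in\mathbb R^k$,

$$\mathbb E[g_{\sigma(i)}\mid x]=(Cg)_{\pi_x(i)}.$$

To estimate positions, we need a short vector $g$ with $Cg\approx p$. We do not bound the smallest eigenvalue of $C$. We show instead that directions in which $C$ is small are nearly orthogonal to $p$.

**Proposition 4.** Let $\Lambda=3k^4/\theta_0$. Under Assumption 2,

$$\langle v,p\rangle^2\le\Lambda\,v^\top Cv\qquad\text{for all }v\in\mathbb R^k. \tag{3}$$

In particular, $C$ is positive semidefinite.

The proof is in Appendix A.

**Proposition 5.** Let $\delta\in(0,1]$, $B=\Lambda/\delta$ and $\nu=\delta/(4kB)$. Suppose that $\hat C$ is within $\nu$ of $C$ in every entry. Then the linear program

$$\|g\|_\infty\le B,\qquad\|\hat Cg-p\|_\infty\le3\delta/4 \tag{4}$$

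is feasible, and each of its solutions satisfies $\|Cg-p\|_\infty\le\delta$.

*Proof.* Put $\lambda=\delta^2/\Lambda$ and $g=(C+\lambda I)^{-1}p$. Then $\langle g,p\rangle=g^\top Cg+\lambda\|g\|^2>0$, so $g^\top Cg>0$ by (3). The arithmetic–geometric mean inequality and (3) give

$$4\lambda\|g\|^2\,g^\top Cg\le\langle g,p\rangle^2\le\Lambda\,g^\top Cg .$$

Hence $\|g\|\le\Lambda/(2\delta)$ and $\|Cg-p\|=\lambda\|g\|\le\delta/2$.

Finally, every $g'$ with $\|g'\|_\infty\le B$ satisfies $\|(\hat C-C)g'\|_\infty\le k\nu B=\delta/4$. Both claims follow. ∎

### 3.6 Selecting the Tests and the Noise Model

Given $g$, we use

$$T_{ij}(\sigma)=\frac{g_{\sigma(j)}-g_{\sigma(i)}-1}{2k},\qquad\mu_a=\frac{a(k-a)}{k^2}. \tag{5}$$

Up to the bias of $g$, the mean of $T_{ij}$ vanishes when $j$ immediately follows $i$ in $\pi_x$. It is positive when $j$ follows at a greater distance. These positive terms could conceal the negative terms due to inverted pairs. The weights in (5) prevent this.

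**Proposition 6.** Let $\delta\le1$, $B\ge1$, $\|g\|_\infty\le B$ and $\|Cg-p\|_\infty\le\delta$. Then (5) defines $(B,\delta)$-tests, and every $W$ satisfies

$$\operatorname{err}(W)\le k^3\big(\delta-\Psi(W)\big).$$

*Proof.* The mean $t_{ij}(x)$ is within $\delta/k$ of $(\pi_x(j)-\pi_x(i)-1)/(2k)$. The conditions of Definition 3 follow.

Fix $x$ and let $f_a=\pi_x(i_a)-a$. The numbers $a+f_a$ form a permutation of $1,\dots,k$. Hence $\sum_af_a=0$ and $2\sum_aaf_a=-\sum_af_a^2$. Summation by parts gives

$$\begin{aligned}
\sum_{a=1}^{k-1}a(k-a)\big(\pi_x(i_{a+1})-\pi_x(i_a)-1\big)
&=\sum_{a=1}^{k-1}a(k-a)(f_{a+1}-f_a)\\
&=\sum_{a=1}^k(2a-k-1)f_a\\
&=-\Delta_S\big(h_W(x),\pi_x\big).
\end{aligned}$$

It follows that $\Psi(W)\le\delta-\mathbb E\,\Delta_S(h_W(x),\pi_x)/(2k^3)$. The claim holds because $\Delta_S\ge2$ on distinct rankings. ∎

Since $C$ is unknown, we try several matrices. The next statement is proved in Appendix B.

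**Proposition 7.** In time $\mathrm{poly}(k,1/\nu,1/\zeta)$, without seeing any example, one can construct a list of matrices that, with probability at least $1-\zeta$, contains one within $\nu$ of $C$ in every entry.

To choose among the resulting hypotheses, we count the labels whose predicted and observed positions agree:

$$\operatorname{agr}(W)=\mathbb E\,\#\{i:h_W(x)(i)=\sigma(i)\}.$$

Estimating this quantity requires no knowledge of the noise.

**Proposition 8.** Every $W$ satisfies

$$\operatorname{err}(W)/\Lambda\ \le\ \operatorname{tr}C-\operatorname{agr}(W)\ \le\ k\operatorname{err}(W).$$

*Proof.* Fix $x$ and write $h=h_W(x)$ and $\pi=\pi_x$. Given $x$, the middle quantity equals

$$\operatorname{tr}C-\sum_iC_{\pi(i),h(i)}=\frac12\sum_i(e_{\pi(i)}-e_{h(i)})^\top C\,(e_{\pi(i)}-e_{h(i)}).$$

It is zero if $h=\pi$, and it is always at most $k$. By (3), it is at least $\Delta_S(h,\pi)/(2\Lambda)$, which is at least $1/\Lambda$ if $h\ne\pi$. Now average over $x$. ∎

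*Proof of Theorem 1.* Set $\varepsilon_1=\varepsilon/(4k^4\Lambda)$. Compute $\kappa$ from (1) with accuracy $\varepsilon_1$ and confidence parameter $\zeta/3$. Put $\delta=\varepsilon_1\kappa/(24k)\le\varepsilon_1$, and take $B$ and $\nu$ from Proposition 5. The learner proceeds in three steps.

1. Construct the list of Proposition 7, with failure probability $\zeta/3$.
2. For each listed matrix for which (4) is feasible, take a solution $g$. Run ACE with the tests and weights (5), accuracy $\varepsilon_1$ and confidence parameter $\zeta/3$.
3. On fresh examples, estimate the agreement of every returned hypothesis within $\varepsilon/(4\Lambda)$, with total failure probability $\zeta/3$. Output the hypothesis with the largest estimate.

The quantities $1/\delta$, $B$ and $1/\nu$ are polynomial in the stated parameters. So is the cost of steps 1 and 2, and, by Hoeffding's inequality, that of step 3.

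Consider the first listed matrix that is within $\nu$ of $C$. By Propositions 3, 5 and 6, its run returns, with probability at least $1-\zeta/3$, a vector $W_1$ with $\operatorname{err}(W_1)\le2k^3\varepsilon_1$. Proposition 8 then gives

$$\operatorname{tr}C-\operatorname{agr}(W_1)\le2k^4\varepsilon_1=\varepsilon/(2\Lambda).$$

The selected $W$ therefore satisfies $\operatorname{tr}C-\operatorname{agr}(W)\le\varepsilon/\Lambda$. By Proposition 8 again, $\operatorname{err}(W)\le\varepsilon$. The three failure probabilities sum to $\zeta$. ∎

## 4 Learning from the Top Label Only

Suppose now that the observation is a single label $o$. This is multiclass classification with instance-dependent noise. Let $\operatorname{top}_W(x)$ be the first label of $h_W(x)$, and put

$$r(q)=\frac{1-q}{1-q^k}.$$

**Theorem 2.** Suppose that Assumption 1 holds.

(i) Let $q\in(0,1)$ be known, and suppose that $\mathbb P(o=j\mid x)\le q\,\mathbb P(o=i\mid x)$ whenever $\pi_x(i)<\pi_x(j)$. In time $\mathrm{poly}(d,k,\log(1/\gamma),1/\varepsilon,1/\zeta)$, ACE finds, with probability at least $1-\zeta$, a vector $W$ with

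$$\mathbb P(\operatorname{top}_W(x)=o)\ge r(q)-\varepsilon .$$

(ii) Let $o$ be the first label of a Kendall–Mallows ranking centred at $\pi_x$, with unknown $\theta\ge\theta_0$. In time polynomial in the same parameters and $1/\theta_0$, one can find, with probability at least $1-\zeta$, a vector $W$ with

$$\mathbb P(\operatorname{top}_W(x)\ne\operatorname{top}_{W^*}(x))\le\varepsilon .$$

*Proof.* (i) The functions $T_{ij}(o)=q\mathbf 1\{o=i\}-\mathbf 1\{o=j\}$ are $(1,0)$-tests. Take

$$\mu_a=\frac{1-q^{k-a}}{1-q^k},\qquad 0\le a\le k.$$

Then $\mu_0=1$, $\mu_k=0$ and $q\mu_a-\mu_{a-1}=-r(q)$. Consequently,

$$\psi_W(x,o)=\mathbf 1\{o=i_1\}+\sum_{a=1}^k(q\mu_a-\mu_{a-1})\mathbf 1\{o=i_a\}=\mathbf 1\{o=i_1\}-r(q).$$

Proposition 3 gives the claim.

(ii) Let $q=e^{-\theta}$. Placing label $i$ first creates $\pi_x(i)-1$ inversions, and the total weight of the orders of the other labels does not depend on $i$. Hence $\mathbb P(o=i\mid x)=r(q)\,q^{\pi_x(i)-1}$. In particular, the hypothesis of (i) holds for every $q'\in[q,1)$.

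The function $r$ is $k^2$-Lipschitz. Run (i) with accuracy $\varepsilon'$ at each point of a grid of $(0,e^{-\theta_0}]$ that has spacing at most $\varepsilon'/k^2$ and contains the right endpoint. Estimate the accuracy of each output within $\varepsilon'$ and keep the best. With the confidence parameters set to $\zeta/2$, the result satisfies $\mathbb P(\operatorname{top}_W(x)=o)\ge r(q)-4\varepsilon'$ with probability at least $1-\zeta$. On the other hand,

$$\mathbb P(\operatorname{top}_W(x)=o)\le r(q)-r(q)(1-q)\,\mathbb P(\operatorname{top}_W(x)\ne\operatorname{top}_{W^*}(x)).$$

Since $r(q)\ge1-q\ge\theta_0/2$, the choice $\varepsilon'=\varepsilon\theta_0^2/16$ suffices. ∎

For $k=2$, part (i) is the known guarantee of error $\eta+\varepsilon$ for Massart halfspaces [4, 8], with $\eta=q/(1+q)$.

## 5 Conclusion

Linear sorting functions are properly learnable in polynomial time under Mallows noise, for every input distribution and any number of labels. The learner never removes the noise from a whole ranking, or even from a single comparison. Estimates of individual positions are enough.

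The polynomial bounds are large, and we have not optimized them. The learner uses the noise only through its position matrix. Propositions 3, 5 and 6 therefore apply to any noise whose position matrix is known, symmetric and satisfies (3), such as a known mixture of the five models. We do not know how to handle an arbitrary unknown matrix of this kind in polynomial time.

## A Proof of Proposition 4

**Euclidean representation.** For four of the distances, there is a map $\Phi$ into Euclidean space such that

$$\Delta(\pi,\sigma)=\|\Phi(\pi)-\Phi(\sigma)\|^2,\qquad \ell(\pi):=\pi(1)=\langle s,\Phi(\pi)\rangle+\text{const}$$

for some vector $s$.

| Distance | Coordinates of $\Phi(\pi)$ | $\lVert s\rVert^2$ |
|---|---|---|
| Kendall | $\mathbf 1\{\pi(i)>\pi(j)\}$ for $i<j$ | $k-1$ |
| Footrule | $\mathbf 1\{\pi(i)>a\}$ for all $i$ and $a<k$ | $k-1$ |
| Spearman | $\pi(i)$ for all $i$ | $1$ |
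| Hamming | $\mathbf 1\{\pi(i)=a\}/\sqrt2$ for all $i,a$ | $2\sum_aa^2$ |

In each case $\|s\|^2\le2k^3$.

Let $K(\pi,\sigma)=e^{-\theta\Delta(\pi,\sigma)}/N$, where $N$ makes the entries sum to one. All rows have the same sum, so $K$ is the joint law of a uniform ranking $\pi$ and its noisy version $\sigma$. For real functions $F,G$ on rankings, write

$$[F,G]=\sum_{\pi,\sigma}K(\pi,\sigma)F(\pi)G(\sigma).$$

**Gaussian integral.** Let $\omega\sim\mathcal N(0,2\theta I)$. For every vector $y$, we have $\mathbb E\,e^{\mathrm i\langle\omega,y\rangle}=e^{-\theta\|y\|^2}$. Differentiating once and twice in the direction $s$ gives

$$\mathbb E\big[\langle\omega,s\rangle e^{\mathrm i\langle\omega,y\rangle}\big]=2\mathrm i\theta\langle s,y\rangle\,e^{-\theta\|y\|^2}, \tag{6}$$

$$\mathbb E\big[\langle\omega,s\rangle^2e^{\mathrm i\langle\omega,y\rangle}\big]=\big(2\theta\|s\|^2-4\theta^2\langle s,y\rangle^2\big)e^{-\theta\|y\|^2}. \tag{7}$$

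Define $\tilde F(\omega)=N^{-1/2}\sum_\pi F(\pi)e^{\mathrm i\langle\omega,\Phi(\pi)\rangle}$, and let $\tilde 1$ be the transform of the constant function 1. Then $[F,G]=\mathbb E\big[\tilde F\,\overline{\tilde G}\big]$, so the form $[\cdot,\cdot]$ is positive semidefinite.

Apply (7) with $y=\Phi(\pi)-\Phi(\sigma)$ and sum over $\pi$ and $\sigma$. Because the entries of $K$ are nonnegative,

$$\mathbb E\big[\langle\omega,s\rangle^2|\tilde1|^2\big]=\sum_{\pi,\sigma}K(\pi,\sigma)\Big(2\theta\|s\|^2-4\theta^2\big(\ell(\pi)-\ell(\sigma)\big)^2\Big)\le2\theta\|s\|^2 .$$

By (6) and the Cauchy–Schwarz inequality,

$$\Big|\sum_{\pi,\sigma}K(\pi,\sigma)F(\pi)\big(\ell(\pi)-\ell(\sigma)\big)\Big|=\frac1{2\theta}\Big|\mathbb E\big[\langle\omega,s\rangle\tilde F\,\overline{\tilde1}\big]\Big|\le\frac{\|s\|}{\sqrt{2\theta}}\,[F,F]^{1/2}.$$

Also, $|[F,\ell]|\le[\ell,\ell]^{1/2}[F,F]^{1/2}\le k\,[F,F]^{1/2}$. Adding the last two bounds yields, for uniform $\pi$,

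$$\big|\mathbb E_\pi F(\pi)\ell(\pi)\big|\le\Big(k+\frac{\|s\|}{\sqrt{2\theta}}\Big)[F,F]^{1/2}.$$

**Restriction to one label.** Take $F(\pi)=v_{\pi(1)}$. The left side is then $|\langle v,p\rangle|/k$, and $[F,F]=v^\top Cv/k$. Therefore

$$\langle v,p\rangle^2\le k\Big(2k^2+\frac{\|s\|^2}\theta\Big)v^\top Cv\le\frac{3k^4}{\theta_0}\,v^\top Cv .$$

**Cayley distance.** Let $q=e^{-\theta}$. A permutation of $k$ elements is obtained from one of $k-1$ elements by adding the last element in one of two ways. It may become a fixed point, which leaves the distance to the identity unchanged. It may instead be inserted into an existing cycle, in one of $k-1$ places, which increases that distance by one. The law of $\tau$ is invariant under conjugation, so

$$C=\frac{(1-q)I+q\mathbf 1\mathbf 1^\top}{1+(k-1)q}\ \succeq\ \frac{\theta_0}{2k}\,I. \tag{8}$$

Since $\|p\|^2\le k^3$, inequality (3) follows. ∎

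## B Proof of Proposition 7

We may assume that $\nu\le1/2$. Let $\theta_1=\ln(k!/\nu)$. If $\theta\ge\theta_1$, then $\mathbb P(\tau\ne\mathrm{id})\le k!\,e^{-\theta}\le\nu$. We cover this case by listing the identity matrix.

For any of the five distances,

$$\Big|\frac{\partial C_{ab}}{\partial\theta}\Big|=\big|\operatorname{Cov}\big(\mathbf 1\{\tau(a)=b\},\Delta(\mathrm{id},\tau)\big)\big|\le k^3 .$$

Take a grid of $[\theta_0,\theta_1]$ with spacing at most $\nu/(2k^3)$. It has polynomial size. It remains to approximate $C$ within $\nu/2$ for each distance at each grid point.

- For Cayley, use (8).
- For Kendall, average over independent samples of $\tau$. A sample is generated by inserting the elements $1,\dots,k$ in turn, placing element $j$ ahead of exactly $t\in\{0,\dots,j-1\}$ earlier elements with probability proportional to $e^{-\theta t}$.
- For footrule, Spearman and Hamming, the weight of $\tau$ is $\prod_aM_{a,\tau(a)}$ for an explicit matrix $M$ with entries in $[e^{-\theta_1k^2},1]$. Hence $C_{ab}=M_{ab}\operatorname{per}(M^{ab})/\operatorname{per}(M)$, where $M^{ab}$ omits row $a$ and column $b$. The entries can be rounded, with the required relative accuracy, to rationals of polynomial bit length. Jerrum, Sinclair and Vigoda [16] give a fully polynomial randomized approximation scheme for the permanent of any nonnegative matrix, which yields $C_{ab}$ within $\nu/2$.

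A union bound over the polynomially many estimates completes the proof. ∎
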